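# The Exact Number of Linear Measurements per Column for Noiseless Clustering of Generic Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— Points in a union of $r$-dimensional subspaces can be clustered when almost nothing is known about any one of them. If $n$ generic, noiseless columns lie in $K$ independent subspaces, then *one* linear measurement of each column, plus $Kr(Kr+1)$ measurements of the whole matrix, determines the clustering. The measurements are non-adaptive. They can be decoded with precision and time polynomial in $n$ and in the logarithm of a condition number. The known threshold of $r+1$ measurements per column is thus specific to sketches that only mix rows. We find the threshold over all non-adaptive linear sketches. For $K$ subspaces in general position in $\mathbb{R}^d$, with at least $Kr$ generic columns each, the number of measurements necessary and sufficient to identify every clustering with probability 1 is $\rho n+O(K^2r^2)$, where $\rho=\max\{1,\lceil (Kr-d+1)/(K-1)\rceil\}$. For arbitrary distinct subspaces the same holds with $\rho=r$.**

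## I. Introduction

Subspace clustering asks for a partition of the columns of a $d\times n$ matrix $\mathbf X$ into $K$ groups, each contained in an unknown $r$-dimensional subspace [1], [2]. When $\mathbf X$ is too large to keep, one stores a linear sketch of it. Such a sketch can be formed in one pass, updated additively, and merged across machines. How small can it be?

Most work on this question studies sketches $\mathbf{GX}$, where $\mathbf G$ has few rows. Several practical algorithms survive this reduction if the subspaces are separated and the columns are well spread [3], [4]. Pimentel-Alarcón, Balzano and Nowak [5] removed these conditions. They showed that $r+1$ rows, or $(r+1)n$ numbers, are necessary and sufficient for generic noiseless data. Their decoder is a combinatorial search, and they asked whether one can cluster in polynomial time without the usual conditions.

A linear sketch may also mix columns, as is routine in low-rank approximation [6]. Mixtures of columns have served as a dictionary for representing the columns of $\mathbf X$ [7]. General linear measurements have been studied for recovering all of $\mathbf X$ [8], a task that needs at least $rn$ of them. A constant number of measurements per column suffices to estimate a single subspace [9], but there no column has to be labeled. To our knowledge, no non-adaptive sketch of size below $rn$ was known to give exact clustering in the distribution-free model of [5].

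In this paper we determine the optimal size up to an additive term that does not depend on $n$. For independent subspaces, which is the typical situation when $d\ge Kr$, it is one number per column. The reason is short. Multiply a row of $\mathbf X$, entry by entry, with a vector in the kernel of $\mathbf X$. The result sums to zero over each cluster, and if both vectors are random, it sums to zero only over unions of clusters. The row costs $n$ measurements. The kernel vector also has $n$ entries, but costs only about $(Kr)^2$ measurements. Lattice reduction then finds the zero-sum sets.

When $d<Kr$ the subspaces are dependent and this argument fails. We show that for subspaces in general position the cost per column climbs from $1$ to $r$ as $d$ decreases, by one unit for every $K-1$ dimensions lost. The lower bound applies to every linear map on $d\times n$ matrices.

Some ingredients are classical. The description of independent clusters through the row space of $\mathbf X$ is due to Costeira and Kanade [10], and coding theory has an equivalent description through coordinatewise products [11]. The zero-sum identity is a relative of Tellegen's theorem for electrical networks [12]. Solving random subset-sum problems by lattice reduction [13] goes back to [14], [15], and has been applied to other noiseless clustering problems [16], [17].

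### Organization of the paper

Section II gives the model and the main results. Section III discusses the threshold and the limitations of the results. All theorems are proved in Section IV.

## II. Model and main results

Let $K\ge2$ and $1\le r<d$. Let $\mathcal U=(S^1,\dots,S^K)$ be distinct $r$-dimensional subspaces of $\mathbb R^d$. They are *independent* if their sum has dimension $Kr$. "Almost every $\mathcal U$" refers to the uniform measure on $\mathrm{Gr}(r,\mathbb R^d)^K$. A *labeling* $\pi:[n]\to[K]$ places the column $\mathbf x_j$ in $S^{\pi(j)}$, and its *clusters* are the sets $C_k=\pi^{-1}(k)$. We use the following assumptions.

**A1** The columns are independent, and the law of $\mathbf x_j$ has a density on $S^{\pi(j)}$.

**A2** Every cluster has at least $Kr$ columns.

**A3** The sketch is a linear map $\mathcal L:\mathbb R^{d\times n}\to\mathbb R^m$, fixed or random, chosen independently of $\mathcal U$, $\pi$ and $\mathbf X$.

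**A1** is the genericity assumption of [5]. **A2** asks for more than the $r+1$ columns required there, but it still allows clusters that are a vanishing fraction of the data. **A3** covers row sampling, random projections, missing entries, and any mixing of columns.

**Definition 1.** *A partition of $[n]$ into at most $K$ parts is* consistent *with $\mathcal L(\mathbf X)$ if some $\mathbf X'$ with $\mathcal L(\mathbf X')=\mathcal L(\mathbf X)$ has rank at most $r$ on each part. The sketch* identifies *the clustering if $\{C_1,\dots,C_K\}$ is the only consistent partition.*

### A. Independent subspaces

Let $\mathbf P$ be the orthogonal projector onto the row space of $\mathbf X$. Join $i$ and $j$ whenever $P_{ij}\ne0$, and call the connected components of this graph the *components* of $\mathbf X$. The next lemma is essentially known [10], [11].

**Lemma 1.** *(i) A vector $\mathbf a\in\mathbb R^n$ is constant on each component if and only if $\mathrm{diag}(\mathbf a)$ maps $\ker\mathbf X$ into itself.*

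*(ii) Suppose the subspaces are independent, **A1** holds, and every cluster has at least $r+1$ columns. Then with probability 1, $\mathbf X$ has rank $Kr$ and its components are the clusters.*

**Example 1.** *Let $\mathbf X=[\mathbf e_1,\ \mathbf e_3,\ \mathbf e_2,\ \mathbf e_1+\mathbf e_2,\ \mathbf e_4,\ \mathbf e_3+\mathbf e_4]$, whose columns lie in two planes of $\mathbb R^4$. Its row space contains $\mathbf y=(1,7,3,4,20,27)$, and its kernel contains $\mathbf h=(1,5,1,-1,5,-5)$. Their entrywise product is*
$$\mathbf y\circ\mathbf h=(1,\ 35,\ 3,\ -4,\ 100,\ -135).$$
*The minimal zero-sum sets are $\{1,3,4\}$ and $\{2,5,6\}$, which are the clusters.*

Our first theorem shows that this works for every matrix. If $\mathbf X$ has rank $D$, define
$$\kappa(\mathbf X):=\frac{\sigma_1(\mathbf X)}{\sigma_D(\mathbf X)\,p},$$
where $p$ is the smallest nonzero value of $|P_{ij}|$. Throughout, a *Gaussian* matrix has independent standard normal entries and is independent of everything else.

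**Theorem 1.** *Let $\mathbf X$ be any $d\times n$ matrix of rank $D$, with $1\le D<n$. Let $\mathbf G\in\mathbb R^{D\times d}$ and $\mathbf H\in\mathbb R^{n\times(D+1)}$ be Gaussian. Keep the $n+D(D+1)$ measurements*
$$\mathbf y:=\text{the first row of }\mathbf{GX},\qquad \mathbf M:=\mathbf{GXH}.$$

*(a) With probability 1, $\ker\mathbf M$ is spanned by one vector $\mathbf u$, and $\mathbf z:=\mathbf y\circ(\mathbf{Hu})$ sums to zero over a set if and only if that set is a union of components.*

*(b) Suppose $\|\mathbf X\|_2=1$, and let $\kappa\ge\kappa(\mathbf X)$ and $\beta\in(0,\frac12)$ be given. There is $B=\mathrm{poly}(n,\log\kappa,\log\frac1\beta)$ such that, given the entries of $\mathbf y,\mathbf M,\mathbf H$ to within $2^{-B}$, the components can be found in $\mathrm{poly}(B)$ bit operations with probability at least $1-\beta$.*

By Lemma 1, independent subspaces can be clustered from $n+Kr(Kr+1)$ measurements. This is below $(r+1)n$ as soon as $n>K(Kr+1)$. Coherence plays no role. Small angles and skewed columns affect only the precision and the running time, through $\log\kappa$.

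### B. General subspaces

Define
$$\rho_K:=\max\left\{1,\ \left\lceil\frac{Kr-d+1}{K-1}\right\rceil\right\}\in\{1,\dots,r\}.\tag{1}$$
Given an integer $1\le\rho\le r$, put $\ell:=\rho+K(r-\rho)+1$ and $q:=\ell+K\rho$. Notice that $\rho_K$ is the least $\rho$ for which $\ell\le d$. Let $\mathbf G\in\mathbb R^{\ell\times d}$ and $\mathbf H\in\mathbb R^{n\times q}$ be Gaussian, and set
$$\mathcal L_\rho(\mathbf X):=\big(\text{the first $\rho$ rows of }\mathbf{GX},\ \ \mathbf{GXH}\big).\tag{2}$$
Since $\ell\le Kr$ and $q\le2Kr$, this sketch has at most $\rho n+2K^2r^2$ entries.

**Theorem 2 (Sufficiency).** *Let **A1** and **A2** hold. The sketch $\mathcal L_\rho$ identifies the clustering with probability 1 in each of these cases:*

*(a) $\rho=\rho_K$, for almost every $\mathcal U$;*

*(b) $\rho=1$, for every independent $\mathcal U$;*

*(c) $\rho=r$, for every $\mathcal U$.*

To see where (1) comes from, observe that $\rho$ rows miss $r-\rho$ directions of each subspace. If we quotient out all $K(r-\rho)$ of these directions, the subspaces become $\rho$-dimensional. They can still differ as long as $\rho+1$ dimensions remain, which is the condition $\ell\le d$. The proof shows that $\mathbf{GXH}$ substitutes for the one missing row.

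The next theorem shows that no other way of mixing rows and columns has a smaller cost per column.

**Theorem 3 (Necessity).** *Let $\mathcal L:\mathbb R^{d\times n}\to\mathbb R^m$ be any linear map, and let $n':=n-K^2r$. The following hold for almost every $\mathcal U$.*

*(a) If $m<\rho_Kn'$, there is a labeling satisfying **A2** such that $\mathcal L$ fails to identify the clustering of every $\mathbf X$ with that labeling.*

*(b) Suppose that $m<\min\{\rho_K,\frac{r+1}2\}\,n'$, or that $K\ge3$ and $m<\rho_{K-1}n'$. Let each column be standard Gaussian on its subspace. Then there are two labelings that satisfy **A2**, differ in one column, and give mutually absolutely continuous laws of $\mathcal L(\mathbf X)$. Hence no decoder is correct with probability 1 on both, even if it knows $\mathcal U$.*

*(c) Let $d\le Kr$, and let the labels be independent and uniform. Call column $j$* ambiguous *if some matrix with the same sketch has its $j$-th column in a subspace $S^k$ with $k\neq\pi(j)$, and every other column in its original subspace. The expected number of ambiguous columns is at least*
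$$\Big(1-\frac1K\Big)\Big(n-\frac{Km}{Kr-d+1}\Big).$$

Together, Theorems 2 and 3(a) give our main result.

**Corollary 1.** *Let $n\ge K^2r$. Let $m^\star$ be the least size of a sketch satisfying **A3** that identifies the clustering with probability 1, for almost every $\mathcal U$ and all data satisfying **A1** and **A2**. Then*
$$\rho_Kn-K^2r^2\ \le\ m^\star\ \le\ \rho_Kn+2K^2r^2 .$$
*If the sketch must work for every $\mathcal U$, the same bounds hold with $r$ in place of $\rho_K$.*

## III. About $\rho_K$ and other sketches

Recovering $\mathbf X$ takes at least $rn$ measurements, even when $\mathcal U$ and $\pi$ are known. By (1), clustering has this same cost per column exactly when $d<r+K$. It costs one measurement per column exactly when $d\ge K(r-1)+2$, which for $K\ge3$ includes some dependent arrangements.

**Example 2.** *Five generic 9-dimensional subspaces need 9 measurements per column in $\mathbb R^{10}$, 4 in $\mathbb R^{30}$, and 1 in $\mathbb R^d$ for every $d\ge42$. A sketch $\mathbf{GX}$ needs 10 in all three cases. For two generic subspaces, $\rho_2=1+\dim(S^1\cap S^2)$.*

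Theorem 3(a) uses a worst-case labeling. Part (c) shows that random labels help little: if the cost per column stays below $(Kr-d+1)/K$ by a fixed factor, then a constant fraction of the columns is ambiguous on average.

Definition 1 asks that no wrong partition fit the sketch. One could ask only that some decoder be correct with probability 1. Theorem 3(b) shows that this saves at most a factor of 2 per column. It saves nothing if $\rho_K\le(r+1)/2$, or if there are at least three hyperplanes. The next example shows that for $K=2$ the bound in (b) is attained.

**Example 3 (A decoder for two subspaces).** *Let $K=2$ and let **A1** and **A2** hold. Keep $\mathbf{GXH}$, where $\mathbf G$ and $\mathbf H$ are Gaussian with $r+1$ rows and $\lfloor n/2\rfloor+r+1$ columns, respectively. Search for $\mathbf w\ne\mathbf 0$ and a row vector $\mathbf v$, with at most $n/2$ nonzero entries, such that $\mathbf w^{\mathsf T}\mathbf{GXH}=\mathbf{vH}$. The normal of $\mathbf GS^k$, for the larger cluster $k$, gives a solution.*

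*Almost surely, right multiplication by $\mathbf H$ is injective on $\mathrm{row}(\mathbf{GX})+\mathbb R^T$ for every $T\subset[n]$ with $|T|\le n/2$. So every solution has $\mathbf v=\mathbf w^{\mathsf T}\mathbf{GX}$. This vector has at least $n/2\ge2r$ zeros, of which at least $r$ are in one cluster. Then $\mathbf w$ is the normal of that cluster, and the support of $\mathbf v$ is the other cluster.*

Like the threshold in [5], our results concern noiseless data. Theorem 1(b) tolerates only exponentially small errors. The next example shows that part of the saving is available without lattice reduction.

**Example 4 (Decoding by linear algebra).** *Let the subspaces be independent, let **A1** hold, and let $\mathbf G\in\mathbb R^{Kr\times d}$ be Gaussian. Suppose an initial group of columns contains at least $r+1$ from each cluster, and keep these columns of $\mathbf{GX}$. Their components give the decomposition $\mathbb R^{Kr}=\bigoplus_k\mathbf GS^k$ and its projectors $\boldsymbol\Pi_k$.*

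*Split the other columns into blocks $T$ of size $b\le r$. For each block keep the first $b$ rows $\mathbf Y_T$ of $\mathbf{GX}_T$, and the sum $\mathbf s=\mathbf{GX}_T\mathbf 1$. The matrix $\mathbf Y_T$ is almost surely invertible, and $\mathbf Y_T\mathbf 1_{T\cap C_k}$ equals the first $b$ entries of $\boldsymbol\Pi_k\mathbf s$. So the labels solve $b\times b$ linear systems. The cost per column is $b+Kr/b$, which can be made $O(\sqrt{Kr})$ when $K\le r$.*

Two questions remain open. First, we do not know the optimal sketch size at a fixed noise level. Second, the decoder behind Theorem 2 is an exhaustive search. Our efficient decoder needs independent subspaces and mixes columns, so it does not settle the computational question of [5] for $r+1$ rows alone.

## IV. Proofs

### Proof of Lemma 1

(i) The matrix $\mathrm{diag}(\mathbf a)$ is symmetric, so it preserves $\ker\mathbf X$ if and only if it commutes with $\mathbf P$. The commutator has entries $(a_i-a_j)P_{ij}$, which gives the claim.

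(ii) Almost surely, any $r$ columns of a cluster are linearly independent, so the rank is $Kr$. If $\mathbf{Xh}=\mathbf 0$, independence of the subspaces gives $\sum_{j\in C_k}h_j\mathbf x_j=\mathbf 0$ for each $k$. By (i), each cluster is a union of components.

Now let $T$ be a nonempty proper subset of $C_k$. Choose $r+1$ columns of $C_k$, some inside $T$ and some outside. All coefficients of their linear dependency are nonzero, and its restriction to $T$ is not a dependency. By (i), $T$ is not a union of components. □

### Proof of Theorem 1

(a) Let $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$ be a thin singular value decomposition. Then $\mathbf M=(\mathbf{GU})\boldsymbol\Sigma(\mathbf V^{\mathsf T}\mathbf H)$, and both outer factors are Gaussian. So almost surely $\mathbf M$ has rank $D$ and $\ker\mathbf M=\ker\mathbf{XH}$. Since $n\ge D+1$, the vector $\mathbf h:=\mathbf{Hu}$ is nonzero, and it spans $\mathrm{range}(\mathbf H)\cap\ker\mathbf X$.

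This line depends only on $\mathbf H$, and its law is invariant under orthogonal maps of $\ker\mathbf X$. Thus, up to sign, $\hat{\mathbf h}:=\mathbf h/\|\mathbf h\|$ is uniform on the unit sphere of $\ker\mathbf X$ and independent of the first row $\mathbf g^{\mathsf T}$ of $\mathbf G$. For $\mathbf a\in\mathbb Z^n$,
$$\mathbf a^{\mathsf T}\mathbf z=\|\mathbf h\|\;\mathbf g^{\mathsf T}\mathbf Q_{\mathbf a}\hat{\mathbf h},\qquad \mathbf Q_{\mathbf a}:=\mathbf X\,\mathrm{diag}(\mathbf a)(\mathbf I-\mathbf P).\tag{3}$$
Call $\mathbf a$ *good* if it is constant on each component, and *bad* otherwise. By Lemma 1, $\mathbf Q_{\mathbf a}=\mathbf 0$ exactly when $\mathbf a$ is good. So (3) vanishes for good $\mathbf a$, and is almost surely nonzero for each bad $\mathbf a$. Taking $\mathbf a\in\{0,1\}^n$ proves (a).

(b) *Separation.* If $\mathbf a$ is bad, the commutator of $\mathrm{diag}(\mathbf a)$ and $\mathbf P$ has an entry of modulus at least $p$. Up to sign, this commutator is $\mathbf P\,\mathrm{diag}(\mathbf a)(\mathbf I-\mathbf P)$ minus its transpose. Hence
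$$\|\mathbf Q_{\mathbf a}\|_2\ \ge\ \sigma_D(\mathbf X)\,p/2\ \ge\ 1/(2\kappa).$$

Let $0<t<1$. The inner product of $\hat{\mathbf h}$ with a top right singular vector of $\mathbf Q_{\mathbf a}$ has modulus below $t/\sqrt n$ with probability at most $t$. For fixed $\mathbf v\neq\mathbf 0$, we have $|\mathbf g^{\mathsf T}\mathbf v|<t\|\mathbf v\|$ with probability at most $t$. Put $A:=n2^{n+1}$ and $t:=\frac\beta4(2A+1)^{-n}$. By a union bound, with probability at least $1-\beta/2$,
$$|\mathbf g^{\mathsf T}\mathbf Q_{\mathbf a}\hat{\mathbf h}|\ge\frac{t^2}{2\kappa\sqrt n}\qquad\text{for every bad $\mathbf a$ with }\|\mathbf a\|\le A.$$

An $s\times s$ Gaussian matrix has least singular value below $\theta$ with probability at most $2.35\,\theta\sqrt s$ [18]. Apply this to square submatrices, and apply Markov's inequality to Frobenius norms. For $\theta=(\beta/n)^{C}$ with $C$ a large absolute constant, all singular values of $\mathbf{GU}$, $\mathbf V^{\mathsf T}\mathbf H$ and $\mathbf H$ then lie in $[\theta,1/\theta]$ with probability at least $1-\beta/2$.

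Take $\mathbf u$ to be the vector of signed maximal minors of $\mathbf M$. Its norm is the product of the singular values of $\mathbf M$, so $\|\mathbf h\|\ge\theta(\theta^2/\kappa)^D$. On both events, every bad $\mathbf a$ with $\|\mathbf a\|\le A$ satisfies
$$|\mathbf a^{\mathsf T}\mathbf z|\ \ge\ \eta:=\theta(\theta^2/\kappa)^D\frac{t^2}{2\kappa\sqrt n}.\tag{4}$$
Here $\log(1/\eta)$ is polynomial in $n$, $\log\kappa$ and $\log\frac1\beta$.

*Rounding.* Fix an integer $\Lambda>(n+1)A/\eta$ of polynomial bit length. Each $z_j$ is a signed sum of at most $(D+1)!$ products of $D+2$ input numbers, each of modulus at most $\theta^{-2}$. It can be evaluated through determinants. So from polynomially many bits of the input we can compute, in polynomial time, integers $\zeta_j$ with $|\zeta_j-\Lambda z_j|\le1$.

*Splitting.* Let $T$ be a union of components with $|T|\ge2$, and pick $j\in T$. Consider the lattice
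$$\{(\mathbf a,\ \mathbf a^{\mathsf T}\boldsymbol\zeta):\ \mathbf a\in\mathbb Z^n\text{ supported on }T\setminus\{j\}\}.$$
The LLL algorithm [13] finds, in polynomial time, a nonzero lattice vector at most $2^{n/2}$ times as long as the shortest one.

If $T$ contains a component that avoids $j$, its indicator gives a lattice vector of norm at most $2n$. The algorithm then returns a vector of norm at most $A$.

Conversely, a nonzero lattice vector of norm at most $A$ satisfies $\Lambda|\mathbf a^{\mathsf T}\mathbf z|\le A+\|\mathbf a\|_1\le(n+1)A$. By (4), $\mathbf a$ is good, so its support is a nonempty union of components that avoids $j$.

One call therefore either splits $T$ into two unions of components or shows that $T$ is a component. Starting from $T=[n]$, at most $2n$ calls find all the components. □

### Proof of Theorem 2

Replace $\mathbf X$ by $\mathbf{GX}$ and $S^k$ by $\mathbf GS^k$, so that everything lies in $\mathbb R^\ell$. We do the same with any competing matrix $\mathbf X'$, which does not increase its rank on any part. Let $\mathbf E:\mathbb R^\ell\to\mathbb R^\rho$ select the first $\rho$ coordinates, and put
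$$Z:=\ker\mathbf E,\qquad N:=\sum_{k=1}^K(S^k\cap Z).$$
Notice that $\dim Z=K(r-\rho)+1$.

*Step 1: Position of the subspaces.* We claim that almost surely:

1. $\dim S^k=r$ and $\mathbf ES^k=\mathbb R^\rho$ for every $k$;
2. $\dim N=K(r-\rho)$;
3. the spaces $S^k+N$ are distinct hyperplanes of $\mathbb R^\ell$.

Each property says that certain matrices have full rank, and the entries of these matrices are rational functions of bases of the $S^k$. So the properties hold for almost every $K$-tuple of subspaces of $\mathbb R^\ell$, provided they hold for one. For such a tuple, write $Z=U^1\oplus\dots\oplus U^K\oplus\mathrm{span}(\mathbf z_0)$ with $\dim U^k=r-\rho$, and take
$$S^k=U^k\oplus\{\mathbf v+kv_1\mathbf z_0:\ \mathbf v\in\mathbb R^\rho\}.$$

In case (a), $\mathbf G$ is onto because $\ell\le d$, and the claim follows by Fubini's theorem. In case (b), $\mathbf G$ maps bases of the subspaces to matrices that have a joint density.

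In case (c), $\ell=r+1$, property 1 holds almost surely, and $N=\{\mathbf 0\}$. The sum of two distinct original subspaces has dimension at least $r+1$, so $\mathbf G$ almost surely maps it onto $\mathbb R^\ell$. This gives property 3.

*Step 2: Position of the columns.* Let $\mathbf y_j:=\mathbf{Ex}_j$. By **A1** and Step 1, the following hold almost surely:

- any $\rho$ of the $\mathbf y_j$ are linearly independent;
- any $r$ columns of $C_i$ span $S^i$;
- no column of $C_i$ lies in $S^{i'}+N$ for $i'\ne i$.

The last statement uses that $S^i\not\subset S^{i'}+N$, by property 3.

For a map $\pi':[n]\to[K]$, define a space of row vectors
$$W_{\pi'}:=\mathrm{row}(\mathbf X)+\big\{(\boldsymbol\varphi_{\pi'(j)}^{\mathsf T}\mathbf y_j)_{j\in[n]}:\ \boldsymbol\varphi_1,\dots,\boldsymbol\varphi_K\in\mathbb R^\rho\big\}.$$
There are finitely many such spaces. Each has dimension at most $q$ and is independent of $\mathbf H$. So almost surely, right multiplication by $\mathbf H$ is injective on all of them.

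*Step 3: Uniqueness.* Let $\mathbf X'$ have the same sketch as $\mathbf X$, and rank at most $r$ on each part $C'_k$ of some $\pi'$. Let $T^k$ be the span of the columns of $\mathbf X'$ in $C'_k$.

If $|C'_k|\ge\rho$, then $\mathbf ET^k=\mathbb R^\rho$. Otherwise $\mathbf E$ is injective on $T^k$. In both cases $\dim(T^k\cap Z)\le r-\rho$. Hence some hyperplane $N'$ of $Z$ contains every $T^k\cap Z$. Choose $\mathbf w\in\mathbb R^\ell$ with $\mathbf w^\perp\cap Z=N'$.

Since $\mathbf w$ is orthogonal to $T^k\cap\ker\mathbf E$, there is $\boldsymbol\varphi_k$ such that $\mathbf w^{\mathsf T}\mathbf x=\boldsymbol\varphi_k^{\mathsf T}\mathbf{Ex}$ for all $\mathbf x\in T^k$. Therefore $\mathbf w^{\mathsf T}(\mathbf X-\mathbf X')\in W_{\pi'}$. This row vector is annihilated by $\mathbf H$, so it is zero by Step 2. It follows that the *true* columns satisfy
$$\mathbf x_j\in\Pi^k:=(\mathbf w-\mathbf E^{\mathsf T}\boldsymbol\varphi_k)^\perp\qquad\text{for all }j\in C'_k.\tag{5}$$
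Each $\Pi^k$ is a hyperplane with $\Pi^k\cap Z=N'$.

By **A2**, each cluster $C_i$ shares at least $r$ columns with some part $C'_{k(i)}$. By (5), $S^i\subset\Pi^{k(i)}$, and so $S^i\cap Z\subset N'$. Summing over $i$ gives $N\subset N'$, and property 2 gives $N=N'$. Hence $\Pi^{k(i)}=S^i+N$.

By property 3, the map $i\mapsto k(i)$ is a bijection. By (5) and Step 2, a column of $C_i$ can belong only to $C'_{k(i)}$. The two partitions are therefore equal. □

### Proof of Theorem 3

Write $\mathcal L(\mathbf X)=\sum_j\mathbf L_j\mathbf x_j$, with $\mathbf L_j\in\mathbb R^{m\times d}$. For $\Omega\subset[n]$ and a subspace $F\subset\mathbb R^d$, put $\mathbf L_\Omega F:=\sum_{j\in\Omega}\mathbf L_jF$. We also write
$$\dim(W\mid V):=\dim(W+V)-\dim V.$$

A *partial labeling* assigns labels to some of the columns. Its *span* is $\sum_j\mathbf L_jS^{\pi(j)}$, where the sum is over the labeled columns. The span of a full labeling is the set of sketches that it can produce. With Gaussian columns, $\mathcal L(\mathbf X)$ is a nondegenerate Gaussian on this span. So for (b) it suffices to find two labelings that satisfy **A2**, differ in one column, and have the same span.

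We will use the following property of $\mathcal U$.

**(G)** For every $k$, every span $V$ of a partial labeling that uses only labels below $k$, and every $\Omega\subset[n]$, the choice $F=S^k$ maximizes $\dim(\mathbf L_\Omega F\mid V)$ over all $r$-dimensional $F$.

Given $S^1,\dots,S^{k-1}$, these are finitely many conditions on $S^k$, and each fails only on a proper algebraic subset of the Grassmannian. So (G) holds for almost every $\mathcal U$. Taking $\Omega=\{j\}$ gives
$$\dim(\mathbf L_jS^k\mid V)=\min\{r,\ \dim(\mathbf L_j\mathbb R^d\mid V)\}.\tag{6}$$

The next lemma is the core of the proof. It says that a column either adds many dimensions to the span under some label, or can be explained by every label not yet used.

**Lemma 2.** *Assume (G), and fix a partial labeling, a column $j$, and $1\le t<K$. Let $V^k$ be the span of the columns with labels at most $k$, and let $v^k:=\dim(\mathbf L_jS^k\mid V^k)$. If*
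$$v^1+\dots+v^t\le(t+1)r-d,$$
*then $\mathbf L_j\mathbb R^d\subset V^t+\mathbf L_jS^k$ for every $k>t$.*

*Proof.* Let $V^0=\{\mathbf 0\}$ and $w^k:=\dim(\mathbf L_j\mathbb R^d\mid V^k)$, so that $d\ge w^0\ge\dots\ge w^t$. Suppose that $w^t>r$. For each $k\le t$, (6) shows that $\mathbf L_jS^k$ has dimension $r$ modulo $V^{k-1}$. It has dimension $v^k$ modulo $V^k$. Passing from the first quotient to the second therefore kills at least $r-v^k$ dimensions of the image of $\mathbf L_j\mathbb R^d$. Thus $w^k\le w^{k-1}-(r-v^k)$, and
$$w^t\le d-tr+\sum_{k\le t}v^k\le r,$$
a contradiction. So $w^t\le r$, and (6) with $V=V^t$ gives the conclusion. □

*A greedy labeling.* For (a) and (b), set aside $K^2r$ columns. At the end, $Kr$ of them receive each label, which ensures **A2**. Extending two partial labelings in the same way preserves equality of their spans.

Given integers $t$ and $c\ge1$, process the other $n'$ columns in stages $k=1,\dots,t$. In stage $k$, as long as some unlabeled $j$ has $\dim(\mathbf L_jS^k\mid V)\ge c$, where $V$ is the current span, give $j$ the label $k$.

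Let $B_k$ be the set of columns labeled in stage $k$. Let $V^k$ be the span after that stage, and let $R$ be the set of columns, among these $n'$, left unlabeled at the end. Then for every $k\le t$,
$$\dim V^k\ge c\sum_{i\le k}|B_i|,\qquad \dim(\mathbf L_jS^k\mid V^k)\le c-1\quad\text{for all }j\in R.\tag{7}$$
In particular, $R$ is nonempty whenever $m<cn'$.

*The case $m<n'$.* Take $t=K$ and $c=1$. A column $j\in R$ has $\mathbf L_jS^k\subset V^K$ for every $k$, so its label does not affect the span. This gives the conclusions of both (a) and (b). In what follows we may therefore assume that $\rho_K\geq2$ or $\rho_{K-1}\geq2$, whichever is being used, so that it equals the ceiling in (1).

*Part (a).* Take $t=K-1$ and $c=\rho_K$. Then $(K-1)(c-1)\le Kr-d$. By (7) and Lemma 2,
$$\mathbf L_j\mathbb R^d\subset V^{K-1}+\mathbf L_jS^K\qquad\text{for all }j\in R.\tag{8}$$
Pick $j\in R$, give it the label 1, and complete the labeling. Let $\mathbf X$ have this labeling. By (8), we can replace $\mathbf x_j$ by a vector of $S^K$ and keep the sketch unchanged, by adjusting the columns in $B_1,\dots,B_{K-1}$ within their own subspaces. So moving $j$ to cluster $K$ gives a second consistent partition.

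*Part (b), when $K\ge3$ and $m<\rho_{K-1}n'$.* Take $t=K-2$ and $c=\rho_{K-1}$, so that $t(c-1)\le(t+1)r-d$. For $j\in R$, Lemma 2 gives
$$V^{K-2}+\mathbf L_jS^{K-1}=V^{K-2}+\mathbf L_j\mathbb R^d=V^{K-2}+\mathbf L_jS^K.$$
So the labels $K-1$ and $K$ for column $j$ give the same span.

*Part (b), the other bound.* Suppose that any two labelings that satisfy **A2** and differ in one column have different spans. We show that $m\ge c'n'$, where $c:=\rho_K$ and $c':=\min\{c,\frac{r+1}2\}$.

Run the greedy labeling as in part (a), so that (8) holds. Put $S:=S^{K-1}$, $B:=B_{K-1}$ and $\Omega:=B\cup R$, and define
$$f(s):=\max_{\dim F=s}\dim(\mathbf L_\Omega F\mid V^{K-2}),\qquad 0\le s\le r+1.$$
The maximum is attained by the span of $s$ generic vectors. A further generic vector adds no more dimensions after $s$ vectors than after $s-1$ of them. So $f$ is concave, and $f(0)=0$.

First, $f(c)\ge c|B|$. Indeed, if $F$ is a generic $c$-dimensional subspace of $S$, then each $\mathbf L_jF$ with $j\in B$ has dimension $c$ modulo the span just before $j$ was labeled.

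Second, $f(r+1)-f(r)\ge|R|$. To see this, fix $j\in R$ and give the label $K$ to the rest of $R$. The labels $K-1$ and $K$ for $j$ must give different spans. By (8), this means that
$$\mathbf L_j\mathbb R^d\not\subset V^{K-1}+\mathbf L_{R\setminus\{j\}}\mathbb R^d+\mathbf L_jS.$$
For a generic $\mathbf a\in\mathbb R^d$, the vector $\mathbf L_j\mathbf a$ avoids the right-hand side for every $j\in R$. The vectors $\mathbf L_j\mathbf a$, $j\in R$, are then linearly independent modulo $V^{K-2}+\mathbf L_\Omega S$. Since $S$ attains $f(r)$ by (G), taking $F=S+\mathrm{span}(\mathbf a)$ proves the claim.

By concavity, every increment of $f$ is at least $|R|$. Hence
$$f(r+1)\ \ge\ c\max\{|B|,|R|\}+(r+1-c)|R|.$$
If $|R|\ge|B|$, the right-hand side is $(r+1)|R|\ge c'|\Omega|$. Otherwise it is $c(|B|-|R|)+(r+1)|R|\ge c'|\Omega|$. Together with (7), this gives
$$m\ \ge\ \dim V^{K-2}+f(r+1)\ \ge\ c\,(n'-|\Omega|)+c'|\Omega|\ \ge\ c'n'.$$

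*Part (c).* Let $V_j^k$ be the span of the columns other than $j$ with labels at most $k$, and let $v_j^k:=\dim(\mathbf L_jS^k\mid V_j^k)$. These numbers do not depend on $\pi(j)$.

Add the columns in increasing order of label. Column $j$ raises the dimension of the span by at least $v_j^{\pi(j)}$, so $m\ge\sum_jv_j^{\pi(j)}$. Taking expectations,
$$Km\ \ge\ \sum_{j=1}^n\mathsf E\sum_{k=1}^Kv_j^k .$$
By Markov's inequality, the expected number of columns $j$ with $\sum_{k<K}v_j^k\ge Kr-d+1$ is at most $Km/(Kr-d+1)$.

For every other $j$, Lemma 2 gives $\mathbf L_j\mathbb R^d\subset V_j^{K-1}+\mathbf L_jS^K$. As in part (a), such a column is ambiguous whenever $\pi(j)\ne K$. This event has probability $1-1/K$ and is independent of $v_j^1,\dots,v_j^K$. □

### Proof of Corollary 1

The upper bounds follow from Theorem 2(a) and (c). For the lower bound, suppose that $m<\rho_Kn'$. By Theorem 3(a) and Fubini's theorem, for almost every $\mathcal U$ the sketch almost surely fails on some labeling. There are finitely many labelings, so a fixed one fails with positive probability. Thus $m^\star\ge\rho_Kn'\ge\rho_Kn-K^2r^2$.

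A sketch that works for every $\mathcal U$ must work for hyperplanes of a fixed $(r+1)$-dimensional subspace of $\mathbb R^d$. Restrict it to matrices with columns in that subspace, and apply the same argument with $d=r+1$, where $\rho_K=r$. □
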